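# Optimal Investment, Consumption, and Insurance with Durable Goods: Verification without Transversality Conditions, with and without Transaction Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an agent with relative risk aversion $\gamma\ne1$ who consumes a perishable and a durable good, invests in a stock that can crash, and can insure the durable good against Poisson losses. Without transaction costs, we find the exact range of discount rates for which the value is finite. Throughout this range a constant-fraction strategy is the unique optimum, and no transversality condition is needed. We then let each replacement of the durable good cost a fraction $\theta\in(0,1)$ of its value, and assume that a risk-adjusted equity premium is non-zero. Whenever the value is finite, it is the unique regular solution of a quasi-variational inequality with a concavity constraint. An optimal feedback strategy exists if the stock cannot crash, and also if $\theta$ is small and the frictionless value is finite. In the latter case, away from the threshold at which insurance is first bought, the no-trade region is an interval of width of order $\theta^{1/4}$. With crashes, for every $\theta$ there are parameters for which the value is finite but is not attained from some initial states.

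## 1. Introduction

A house provides consumption services, is a risky investment, and can be damaged. Its owner must choose its size jointly with consumption, financial investment and insurance. Changing its size usually means selling it and paying a fee proportional to its whole value.

Grossman and Laroque (1990) introduced this fee in a diffusion model with a single good, and obtained a policy with two triggers and one target. Damgaard et al. (2003) added a perishable good and a random durable price. Amaro de Matos and Silva (2014) added stock market crashes. Both papers compute the policy under transaction costs numerically. Sun et al. (2019) added insurable damage. They solved the resulting quasi-variational inequality numerically, assuming that it has a unique solution.

Our starting point is the revised version of that work by Arandjelović, Perera, Shevchenko, Siu and Sun, cited below as APSSS. Their main results, Theorems 3.2 and 3.3, verify a constant-fraction strategy in the frictionless model. These theorems assume that the first-order system has an admissible solution. They also assume one transversality condition for $\gamma<1$ and two for $\gamma>1$. Transaction costs are left as an open problem.

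For a single perishable good, exact conditions for a finite value are known; see Herdegen et al. (2021) and, with regime switching, Gutekunst et al. (2025). Nutz (2012) treats Lévy markets on a finite horizon. For impulse control of jump diffusions, Davis et al. (2010) and Bayraktar et al. (2013) prove regularity when the diffusion is non-degenerate and impulses are the only control. In our problem the volatility and the jump sizes are controlled, the controls are unbounded, and the diffusion can degenerate.

Our contributions, all for $\gamma\neq1$, are as follows.

1. Without transaction costs, we replace the hypotheses of APSSS by one explicit condition that is necessary and sufficient (Theorem 3.1).
2. We extend the verification theorem to every cost level at which the value is finite, assuming that the premium $m_0$ in (3.5) is non-zero. We prove existence, uniqueness and regularity of the solution, and construct the optimal strategy when the solution is strongly concave, as it always is without crashes (Theorem 3.3). Theorem 3.2 gives explicit conditions for finiteness.
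3. For small costs, a finite frictionless value and $m_0\ne0$, an optimal strategy exists also with crashes. Away from the insurance threshold it has two triggers, which we determine to leading order (Theorem 4.1).
4. We show that with crashes an optimal strategy need not exist (Theorem 4.2).

Several ideas are borrowed. The frictionless proof uses the martingale method of Karatzas et al. (1987). Viewing the value as the least supersolution follows Belak et al. (2017), and the perturbation we apply to it is Perron's method (Ishii, 1987). A similar degenerate point occurs in Shreve and Soner (1994). The fourth-root law and its quartic profile are known for fixed costs on stocks (Atkinson and Wilmott, 1995; Altarovici et al., 2015). That indivisibility can make gambles attractive is known from Vereshchagina (2007) and Henderson and Hobson (2013).

Section 2 defines the model. Section 3 gives the solution and the verification theorem. Section 4 treats small costs and non-existence, and Section 5 concludes. All proofs are in the appendices.

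## 2. The model

Let $W_1,W_2$ be Brownian motions and $N_1,N_2$ Poisson processes with intensities $\lambda_1,\lambda_2$. They are independent, and we use their augmented filtration. The interest rate is $r$. The stock price, the durable price and, between trades, the durable stock satisfy
$$\frac{dS}{S_-}=\mu_Sdt+\sigma_SdW_1-\eta(dN_1-\lambda_1dt),\qquad \frac{dP}{P}=\mu_Pdt+\sigma_1dW_1+\sigma_2dW_2,\qquad \frac{dK}{K_-}=-\delta\,dt-\ell\,dN_2 .$$
We assume $\sigma_S>0$, $\sigma_2\ne0$, $\lambda_2>0$ and $\ell\in(0,1)$. Either $\lambda_1,\eta>0$, or there are no crashes and $\lambda_1=\eta=0$.

The agent consumes at rate $c>0$, holds the amount $\pi$ in the stock, and buys an indemnity $q\ge0$ at premium rate $\varphi\lambda_2q$, where $\varphi\ge1$. These processes are predictable, and $c,\pi^2,q$ are locally integrable. The agent maximises
$$\mathbb E\int_0^\infty e^{-\rho t}u(c,K)\,dt,\qquad u(c,k)=\frac{(c^\beta k^{1-\beta})^{1-\gamma}}{1-\gamma},$$
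where $\beta\in(0,1)$, $0<\gamma\ne1$ and $\rho\in\mathbb R$. We write
$$B=1-\gamma,\quad A=-(1-\beta)B,\quad b=\beta B,\quad \mu=\mu_S+\lambda_1\eta-r,\quad \nu=\mu_P-r-\delta,\quad \sigma_P^2=\sigma_1^2+\sigma_2^2 .$$

If $\theta=0$, the holding $K>0$ is a predictable control with $(KP)^2$ locally integrable. This is the model of APSSS. If $\theta\in(0,1)$, the durable good is traded at stopping times $\tau_1\le\tau_2\le\dots$ tending to infinity. At each of them, after any simultaneous Poisson jump, the agent sells the whole holding, pays $\theta KP$ and buys a new positive holding.

Let $X$ be total wealth, and put
$$\bar K=(1-\theta)K,\qquad D=\bar KP,\qquad Z=X-\theta KP,\qquad \varepsilon=\theta/(1-\theta).$$
Thus $D$ and $Z$ are the liquidation values of the durable good and of total wealth. Between trades,
$$dZ=(rZ+\mu\pi+\nu D-\varphi\lambda_2q-c)dt+(\sigma_S\pi+\sigma_1D)dW_1+\sigma_2D\,dW_2-\eta\pi\,dN_1-(\ell D_--q)dN_2. \tag{2.1}$$
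For $\theta=0$, read $D_-=D$. For $\theta>0$, a trade lowers $Z$ by $\varepsilon$ times the new value of $D$.

A strategy is *admissible* if $Z>0$, $Z_--\eta\pi>0$ and $Z_--\ell D_-+q>0$ at all times. For $\theta>0$ we also require $Z_->0$. No condition at infinity is imposed. The value functions are $V_0(x,p)$ and $V_\theta(x,k,p)$.

Since $u(c,K)=(1-\theta)^Au(c,\bar K)$, we may maximise $J=\mathbb E\int_0^\infty e^{-\rho t}u(c,\bar K)dt$ instead. For $\theta>0$, let $v(z)$ be the supremum of $J$ when initially $Z=z$ and $\bar K=P=1$. By scaling,
$$V_\theta(x,k,p)=((1-\theta)p)^bk^B\,v(z),\qquad z=\frac{x-\theta kp}{(1-\theta)kp}. \tag{2.2}$$

## 3. Solution and verification theorem

### 3.1. Semi-explicit solution without transaction costs

Suppose that $c,\pi,y,q$ are the fractions of $Z$ devoted to consumption, the stock, the durable good and the indemnity. By Itô's formula, $P^AZ^B$ has expected growth rate $B(g(\pi,y,q)-c)$, where
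$$\begin{aligned}g(\pi,y,q)={}&r-(1-\beta)\big(\mu_P+\tfrac12(A-1)\sigma_P^2\big)+(\mu+A\sigma_S\sigma_1)\pi+(\nu+A\sigma_P^2)y-\varphi\lambda_2q\\&-\tfrac\gamma2\big((\sigma_S\pi+\sigma_1y)^2+\sigma_2^2y^2\big)+\lambda_1\frac{(1-\eta\pi)^B-1}{B}+\lambda_2\frac{(1-\ell y+q)^B-1}{B}.\end{aligned}$$
For $y\ge0$, let $G(y)$ be the supremum of $g$ over $\eta\pi<1$, $q\ge0$ and $1-\ell y+q>0$. Put $d=1-\varphi^{-1/\gamma}$.

**Lemma 1.** *The supremum is attained only at the root $\pi(y)$ of $\partial_\pi g=0$ and at $q(y)=(\ell y-d)^+$. The function $G$ is $C^1$, and it is smooth where $\ell y\ne d$. There, with $j=\lambda_1\eta^2(1-\eta\pi(y))^{-\gamma-1}$,*
$$-G''(y)=\gamma\Big[\sigma_2^2+\frac{\sigma_1^2j}{\sigma_S^2+j}+\lambda_2\ell^2(1-\ell y)^{-\gamma-1}\mathbf 1_{\{\ell y<d\}}\Big]\ge\gamma\sigma_2^2 .$$

Let $y_0$ be the maximiser of $G$ on $[0,\infty)$, and define
$$\rho_0=BG(y_0),\qquad \rho_1=BG(0).$$

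**Theorem 3.1.** *Let $\theta=0$. If $\rho\le\rho_0$, then $V_0=+\infty$ for $\gamma<1$ and $V_0=-\infty$ for $\gamma>1$. If $\rho>\rho_0$, the equation*
$$\rho=BG(y)-\frac{1-b}{1-\beta}\,yG'(y) \tag{3.1}$$
*has exactly one root $\alpha_k>y_0$. Put*
$$\alpha_\pi=\pi(\alpha_k),\quad \alpha_q=q(\alpha_k),\quad \alpha_c=-\frac{\beta}{1-\beta}\alpha_kG'(\alpha_k),\quad \alpha_v=\beta\alpha_c^{b-1}\alpha_k^{-A}. \tag{3.2}$$
*Then $V_0(x,p)=\alpha_vp^Ax^B/B$, and $(c,\pi,KP,q)=(\alpha_c,\alpha_\pi,\alpha_k,\alpha_q)X_-$ is the unique optimal strategy, up to null sets.*

In the notation of APSSS, $T_1=B(G(\alpha_k)-\alpha_c)$. Equations (3.1) and (3.2) give
$$\rho-T_1=\alpha_c/\beta>0, \tag{3.3}$$
so their first transversality condition is automatic. Their second condition is $\rho>T_1^\dagger/2$, where $T_1^\dagger$ is the growth rate of the second moment of $P^AX^B$. It implies $\alpha_c/\beta>\frac12B^2\sigma_2^2(\alpha_k-1+\beta)^2$. As $\rho\downarrow\rho_0$, we have $\alpha_c\to0$ and $\alpha_k\to y_0$. Hence, if $y_0\ne1-\beta$, that condition fails for all $\rho$ slightly above $\rho_0$, although the strategy is optimal there.

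### 3.2. The HJB equation with transaction costs

Let $\theta\in(0,1)$. The state is $z=Z/D$, and controls $a=(c,\pi,q)$ are now measured in units of $D$. A control is *feasible* at $z$ if $c>0$, $q\ge0$, $\eta\pi<z$ and $z-\ell+q>0$.

With $\Phi=e^{-\rho t}\bar K^BP^b$, the discounted utility rate is $\Phi c^b/B$. For smooth $\psi$, the drift of $\Phi\psi(z)$ between trades is $\Phi\mathcal L^a\psi(z)$, where
$$\begin{aligned}\mathcal L^a\psi(z)={}&-\bar\rho\psi(z)+\big[\kappa(z-1)+m\pi-c-\varphi\lambda_2q\big]\psi'(z)+\tfrac12\Sigma(z,\pi)\psi''(z)\\&+\lambda_1\big[\psi(z-\eta\pi)-\psi(z)\big]+\lambda_2\Big[(1-\ell)^B\psi\Big(\frac{z-\ell+q}{1-\ell}\Big)-\psi(z)\Big].\end{aligned} \tag{3.4}$$
Here
$$\begin{gathered}\Sigma(z,\pi)=(\sigma_S\pi-\sigma_1(z-1))^2+\sigma_2^2(z-1)^2,\qquad \bar\rho=\rho+B\delta-b\mu_P+\tfrac12b(1-b)\sigma_P^2,\\ \kappa=(1-b)\sigma_P^2-\nu,\qquad m_0=\mu_S-r-(1-b)\sigma_S\sigma_1,\qquad m=m_0+\lambda_1\eta .\end{gathered} \tag{3.5}$$

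A trade from $z$ to $z'$ multiplies $\Phi$ by $(z/(z'+\varepsilon))^B$. We therefore define
$$h_M(z)=\frac{Mz^B}{B},\qquad M(\psi)=B\sup_{z>0}\frac{\psi(z)}{(z+\varepsilon)^B},\qquad \mathcal M\psi=h_{M(\psi)},\qquad \mathcal H\psi=\sup_{a\text{ feasible}}\Big\{\frac{c^b}{B}+\mathcal L^a\psi\Big\}.$$
The HJB equation is
$$\max\{\mathcal H\psi,\ \psi'',\ \mathcal M\psi-\psi\}=0. \tag{3.6}$$
The middle term appears because a very large short position, held very briefly, approximates a fair lottery. Theorem 4.2 shows that this term cannot be dropped from the pointwise equation.

A *supersolution* is a concave function $\psi$ on $(0,\infty)$ with $0<M(\psi)<\infty$, $\psi\ge\mathcal M\psi$, and $\mathcal H\psi\le0$ almost everywhere. It is a *regular solution* if, in addition:

- $\psi'$ is locally Lipschitz, and $\mathcal N_\psi=\{\psi>\mathcal M\psi\}$ has compact closure in $(0,\infty)$;
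- $\psi$ is $C^2$ on $\mathcal N_\psi$ and satisfies (3.6) at every point of that set;
- the supremum defining $M(\psi)$ is attained.

The last requirement is needed for uniqueness. When $\rho>\rho_0$, the frictionless value $h_{\alpha_v}$ satisfies all the others, for every $\theta$.

**Lemma 2.** *Every supersolution $\psi$ satisfies $\psi\ge v$.*

**Lemma 3.** *Let $O$ be open with compact closure in $(0,\infty)$, let $\hat z\in O$ and $M>0$, and let $a(\cdot)$ be a feasible Lipschitz feedback on $\bar O$. Let $\psi$ have a locally Lipschitz derivative, be $C^2$ on $O$, and satisfy*
$$B\psi>0,\qquad \psi=h_M\text{ off }O,\qquad \psi(\hat z)=h_M(\hat z+\varepsilon),\qquad c(z)^b/B+\mathcal L^{a(z)}\psi(z)\ge0\text{ on }O.$$
*The strategy that uses $a$ in $O$ and trades to $\hat z$ whenever $z\notin O$ is admissible, and its value is at least $\psi$.*

### 3.3. Verification theorem

**Theorem 3.2.** *For every $\theta\in(0,1)$, the value $V_\theta$ is finite if $\rho>\max(\rho_0,\rho_1)$ and infinite if $\rho\le\min(\rho_0,\rho_1)$. In particular, if $G'(0)\le0$, it is finite exactly when $\rho>\rho_0$. For each $\rho>\rho_0$, it is finite for small $\theta$, and $M(v)\to\alpha_v$ as $\theta\downarrow0$.*

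The next theorem is our main result.

**Theorem 3.3.** *Let $\theta\in(0,1)$ and $m_0\ne0$, and suppose that $V_\theta$ is finite at some state.*

*(a) The function $v$ is the unique regular solution of (3.6).*

*(b) Let $\mathcal N=\mathcal N_v$, and let $\hat z$ attain $M(v)$. Suppose that $\sup_{\mathcal N}v''<0$, which always holds if $\lambda_1=0$ or $m<0$. Then it is optimal to trade to $\hat z$ whenever $z\notin\mathcal N$, and in $\mathcal N$ to use*
$$\hat c(z)=\Big(\frac{\beta}{v'(z)}\Big)^{1/(1-b)},\qquad \hat q(z)=\Big[\ell-z+(1-\ell)\,(v')^{-1}\big(\varphi(1-\ell)^\gamma v'(z)\big)\Big]^+, \tag{3.7}$$
*together with the unique feasible root $\hat\pi(z)$ of*
$$mv'(z)+\sigma_S\big(\sigma_S\pi-\sigma_1(z-1)\big)v''(z)=\lambda_1\eta\,v'(z-\eta\pi). \tag{3.8}$$

*(c) The set $\{z\in\mathcal N:\mathcal Hv(z)<0\}$ is open, and no optimal strategy exists from any of its points.*

The assumption $m_0\neq0$ excludes one value of $\mu_S$. The baseline parameters of APSSS give $m_0=0.0075$.

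## 4. Small transaction costs and non-existence

For $\rho>\rho_0$, put $z_*=1/\alpha_k$ and
$$s_*=\Big[\big(\sigma_S\alpha_\pi-\sigma_1(1-\alpha_k)\big)^2+\sigma_2^2(1-\alpha_k)^2\Big]^{1/2},\qquad \Gamma=-\alpha_k^2G''(\alpha_k)+\frac{\gamma(1-\beta)\alpha_c}{\beta(1-b)} .$$
The constant $\Gamma$ is defined when $\ell\alpha_k\ne d$.

**Theorem 4.1.** *Let $\rho>\rho_0$ and $m_0\ne0$. For all sufficiently small $\theta$, we have $\sup_{\mathcal N}v''<0$, so the strategy of Theorem 3.3(b) is optimal. If also $\ell\alpha_k\ne d$, then $\mathcal N$ is an interval $(z_-,z_+)$ for small $\theta$, and*
$$\frac{z_\pm}{z_*}=1\pm\Big(\frac{12s_*^2\alpha_k}{\Gamma}\Big)^{1/4}\theta^{1/4}+o(\theta^{1/4}),\qquad \hat z=z_*+o(\theta^{1/4}),\qquad \hat q(z)=(\ell-zd)^++O(\theta^{3/4}).$$
*In that case, for fixed $(x,k,p)$,*
$$V_\theta(x,k,p)=V_0\Big(x\Big[1-\frac{\beta s_*}{\alpha_c}\sqrt{\frac{\Gamma\alpha_k\theta}{3}}+o(\sqrt\theta)\Big],\,p\Big).$$

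By Lemma 1, the damage term in $\Gamma$ is present only when the agent buys no insurance. The leading coefficient of the width therefore jumps upwards when the loading falls through the level at which insurance is first bought.

**Theorem 4.2.** *Fix $\theta\in(0,1)$, $\gamma>1$, positive $r,\delta,\lambda_1,\eta$, and any $\beta,\sigma_S,\ell,\varphi$ allowed in Section 2. Let*
$$\mu_P=\sigma_1=0,\qquad \mu_S-r=\sigma_2=\lambda_2=\frac1n,\qquad \rho=(\gamma-1)\delta+\frac{|b|(1-b)}{2n^2}.$$
*For all large $n$, the value is finite and $\mathcal Hv<0$ on a non-empty open subset of $\mathcal N$. No optimal strategy exists from these states.*

On this set $v$ is locally affine, and the agent would like to take an immediate fair lottery. Without crashes, a large long or short position supplies risk together with a premium, and this forces $v''<0$. With crashes, solvency caps the long position.

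## 5. Conclusion

The frictionless problem has a finite value exactly when $\rho>\rho_0$, and one monotone scalar equation then determines its solution. With transaction costs and $m_0\ne0$, a finite value is the unique regular solution of (3.6). Whether it is attained depends on the concavity constraint, which can bind only under crash risk.

Some questions remain open. We have not located the finiteness threshold between $\rho_0$ and $\rho_1$ when these differ, nor shown that $\mathcal N$ is connected for large costs. We have also not decided existence in the borderline case where $\mathcal Hv=0$ throughout $\mathcal N$ but $\sup_{\mathcal N}v''=0$.

## Appendix A. Proofs for the frictionless problem

**Proof of Lemma 1.** The function $g$ is the sum of a function of $(\pi,y)$ and a function of $(y,q)$. The derivative $\partial_\pi g$ decreases from $+\infty$ to $-\infty$ on $\{\eta\pi<1\}$. Moreover $\partial^2_\pi g=-\gamma(\sigma_S^2+j)$ and $\partial_\pi\partial_yg=-\gamma\sigma_S\sigma_1$. The implicit function theorem gives the first two terms of $-G''$.

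Next, $\partial_qg=\lambda_2((1-\ell y+q)^{-\gamma}-\varphi)$, which gives $q(y)$. The maximised insurance terms have $y$-derivative $-\lambda_2\ell\max(1-\ell y,\varphi^{-1/\gamma})^{-\gamma}$. This is continuous and gives the last term. ∎

**Proof of Theorem 3.1.** The right-hand side of (3.1) equals $\rho_0$ at $y_0$, because $y_0G'(y_0)=0$. For $y>y_0$ with $\ell y\neq d$, its derivative is
$$\frac{-\gamma G'(y)-(1-b)yG''(y)}{1-\beta}\ge\frac{\gamma^2\sigma_2^2(y-y_0)}{1-\beta}.$$
So for $\rho>\rho_0$ there is exactly one root $\alpha_k>y_0$, and $\alpha_c>0$.

Let $X^*,c^*,K^*$ belong to the candidate strategy. Its wealth is a positive stochastic exponential, so it is admissible. Put
$$\Lambda=\alpha_ve^{-\rho t}P^A(X^*)^{-\gamma},\qquad \nu_*=-G'(\alpha_k)>0.$$
By (3.2) and (3.3),
$$e^{-\rho t}\nabla u(c^*,K^*)=\Lambda\,(1,\nu_*P),\qquad \alpha_c+\nu_*\alpha_k=\alpha_c/\beta,\qquad \mathbb E[\Lambda_tX_t^*]=\Lambda_0x\,e^{-\alpha_ct/\beta}.$$
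Hence $\mathbb E\int_0^\infty\Lambda(c^*+\nu_*K^*P)dt=\Lambda_0x$. Since $u$ is homogeneous of degree $B$, the candidate has value $\Lambda_0x/B=\alpha_vp^Ax^B/B$.

Now take any admissible strategy, for any $\theta\in[0,1)$, with initial liquidation wealth $x$. By (2.1) and the product rule, the drift of $\Lambda Z$ is $\Lambda$ times a linear form in $(Z,\pi,D,q,c)$. The coefficients of $\pi,D,q$ are the partial derivatives of $g$ at $(\alpha_\pi,\alpha_k,\alpha_q)$. These are $0$, $-\nu_*$ and $\partial_qg\le0$, with $\alpha_q\partial_qg=0$. The coefficient of $c$ is $-1$. Evaluating the form on the candidate shows that the coefficient of $Z$ is zero.

Trades only lower $Z$. Therefore
$$\Lambda Z+\int_0^\cdot\Lambda(c+\nu_*D)\,dt \tag{A.1}$$
is a non-negative local supermartingale, and $\mathbb E\int_0^\infty\Lambda(c+\nu_*D)dt\le\Lambda_0x$. Concavity of $u$ gives
$$e^{-\rho t}\big(u(c,\bar K)-u(c^*,K^*)\big)\le\Lambda\big(c-c^*+\nu_*P(\bar K-K^*)\big).$$
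Integrating proves $J\le\alpha_vp^Ax^B/B$.

The same argument applies conditionally at a finite stopping time $\tau$, with the candidate restarted from $Z_\tau$. It gives, for later use,
$$\mathbb E\Big[\int_\tau^\infty e^{-\rho t}u(c,\bar K)dt\,\Big|\,\mathcal F_\tau\Big]\le e^{-\rho\tau}\alpha_vP_\tau^AZ_\tau^B/B. \tag{A.2}$$
Here $Z_\tau$ may be taken before or after a trade at $\tau$. In particular, $v\le h_{\alpha_v}$.

If $\theta=0$ and the strategy is optimal, strict concavity of $u$ gives $(c,K)=(c^*,K^*)$ almost everywhere. The supermartingale (A.1) then dominates the martingale $\mathbb E[\int_0^\infty\Lambda(c^*+\nu_*K^*P)ds\mid\mathcal F_t]$ and has the same initial value. The two therefore coincide, so $X=X^*$. The $W_1$ and $N_2$ terms in (2.1) then identify $\pi$ and $q$.

Finally, write $\alpha_v=\beta(\alpha_c/\alpha_k)^{b-1}\alpha_k^{-\gamma}$ and let $\rho\downarrow\rho_0$. If $y_0>0$, then $\alpha_c/\alpha_k\to0$. If $y_0=0$, this ratio is bounded and $\alpha_k\to0$. In both cases $\alpha_v\to\infty$. For each strategy $|J|$ is non-increasing in $\rho$, so the value is infinite for $\rho\le\rho_0$. ∎

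## Appendix B. Proof of the verification theorem and auxiliary results

From now on $C$ denotes a positive constant that may change from line to line. For $a=z(c,\pi,q)$ and $y=1/z$, the growth rate in Section 3.1 gives
$$z^{-B}\Big[\frac{(zc)^b}{B}+\mathcal L^ah_M(z)\Big]=\frac{c^by^{-A}}{B}+M\Big[g(\pi,y,q)-c-\frac\rho B\Big]. \tag{B.1}$$
Maximising over the controls,
$$\mathcal Hh_M(z)=Mz^BR_M(1/z),\qquad R_M(y)=\frac{1-b}{b}\Big(\frac{\beta y^{-A}}{M}\Big)^{1/(1-b)}+G(y)-\frac\rho B. \tag{B.2}$$
The exponent $-A/(1-b)$ is less than one and has the sign of $b$, so $R_M$ is strictly concave. If $\rho>\rho_0$, then (3.1) and (3.2) say that $R_{\alpha_v}$ and its derivative vanish at $\alpha_k$. Thus $R_{\alpha_v}<0$ elsewhere.

**Proof of Lemma 2.** Fix an admissible strategy and put $Y=\Phi\psi(z)$. If $B<0$, we may assume $J>-\infty$. Then $\rho>\rho_0$, by (A.2) and the last paragraph of Appendix A. Since $h_{M(\psi)}\le\psi<0$, inequality (A.2) gives
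$$|Y_\tau|\le C\,\mathbb E\Big[\int_\tau^\infty e^{-\rho t}|u(c,\bar K)|dt\,\Big|\,\mathcal F_\tau\Big]\qquad(B<0). \tag{B.3}$$

Between jumps and trades, $z$ is a continuous semimartingale with $d\langle z\rangle=\Sigma\,dt$. We use the Itô–Tanaka and occupation time formulas (Revuz and Yor, 1999, Section VI.1):
$$\psi(z_t)=\psi(z_0)+\int_0^t\psi'_-(z)\,dz+\tfrac12\int L_t^x\,\psi''(dx),\qquad \int_0^tf(z)\,d\langle z\rangle=\int f(x)L_t^x\,dx .$$
The singular part of $\psi''(dx)$ is non-positive. Also, $\Sigma$ vanishes only at $(z,\pi)=(1,0)$. So for almost every time, either $\mathcal H\psi\le0$ holds at the current state, or $(z,\pi)=(1,0)$.

In the second case, choose $z_n\uparrow1$ at which $\mathcal H\psi\le0$ and $(z_n-1)^2\psi''(z_n)\to0$. This is possible because $\psi''$ is locally integrable. In the limit, $c^b/B+\mathcal L^{(c,0,q)}\psi(1)\le0$, with the left derivative and no second-order term.

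Trades do not increase $Y$, because $\psi\ge\mathcal M\psi$. The Poisson jumps of $Y$ can be compensated. For $B>0$ this follows from $0<\psi\le C(1+z)$, and for $B<0$ from (B.3) at the jump times. Hence $Y+\int_0^\cdot e^{-\rho t}u\,dt$ is a local supermartingale.

For $B>0$ it is non-negative, so $J\le Y_0$. For $B<0$, (B.3) shows that it is of class (D) and that $\mathbb EY_t\to0$. Again $J\le Y_0$. ∎

**Proof of Lemma 3.** Between jumps the state equation has Lipschitz coefficients, so it has a strong solution up to the exit from $O$. The times between successive trades are positive, independent and identically distributed, so trades do not accumulate. Feasibility gives admissibility.

Trades leave $Y=\Phi\psi(z)$ unchanged, so $Y+\int_0^\cdot e^{-\rho t}u\,dt$ is a local submartingale. If $B<0$, then $Y\le0$, and localisation and monotone convergence give $Y_0\le J$.

If $B>0$, then $Y\le Ce^{-\rho t}P^AZ^B$, and $Z$ is dominated by a stochastic exponential with bounded coefficients. The process is therefore a true submartingale. On $O$ we have $e^{-\rho t}u\ge Y/C$. So either $J=\infty$ or $\liminf_{t\to\infty}\mathbb EY_t=0$. In both cases $Y_0\le J$. ∎

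**Proof of Theorem 3.2.** We already know that $v\le h_{\alpha_v}$ for $\rho>\rho_0$, and that $v=-\infty$ if $B<0$ and $\rho\le\rho_0$.

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ supported in $(-1,1)$, with $\chi_0(0)=1$. For $M>0$, $l\in(0,1]$ and $0<y_1\le1/\varepsilon$, put
$$O=\{|\log(zy_1)|<l\},\qquad \hat z=1/y_1,\qquad \psi(z)=h_M(z)\Big[1+\big((1+\varepsilon y_1)^B-1\big)\chi_0\big(l^{-1}\log(zy_1)\big)\Big].$$
Then $\psi\ge h_M$. Use $a(z)=z(c,\pi,q)$ with constant fractions. By (B.1), Lemma 3 applies if, for all $y=1/z$ with $z\in O$,
$$\frac{c^by^{-A}}{B}+M\Big[g(\pi,y,q)-c-\frac\rho B-\frac{C\varepsilon y_1}{l^2}\Big]\ge0. \tag{B.4}$$
Here $C$ is uniform as long as $(c,\pi,y,q)$ stays bounded.

First take $l=1$, $c=y_1$, $\pi=\pi(0)$ and $q=0$, with $y_1$ small. The first term of (B.4) is comparable to $y_1^B/B$, and the bracket is $(\rho_1-\rho)/B+O(y_1)$.

- If $B>0$ and $\rho\le\rho_1$, then for each $M$, (B.4) holds for small $y_1$, since $B<1$. Thus $v=+\infty$.
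- If $B<0$ and $\rho>\rho_1$, fix $y_1$ so that the bracket is positive, and then take $M$ large. Thus $v>-\infty$.

Since $\rho_1\le\rho_0$ for $B>0$ and $\rho_0\le\rho_1$ for $B<0$, this proves the first assertion. If $G'(0)\le0$, then $\rho_0=\rho_1$.

Next let $\rho>\rho_0$. Take the fractions (3.2), $y_1=\alpha_k$, and any $M>0$ with $M/B<\alpha_v/B$. At $y=\alpha_k$ and $\varepsilon=0$, the left side of (B.4) is $\alpha_c(\alpha_v-M)/b>0$. So (B.4) holds if first $l$ and then $\varepsilon$ is small. It follows that $v$ is finite and $M/B\le M(v)/B\le\alpha_v/B$. ∎

**Proof of Theorem 3.3.** Write $M=M(v)$. An immediate trade shows that $v\ge\mathcal Mv$. Finiteness at one state therefore gives $M<\infty$. Also $M>0$, since $v>0$ if $B>0$, and $v\le h_{\alpha_v}$ if $B<0$. Thus
$$h_M(z)\le v(z)\le h_M(z+\varepsilon)\qquad(z>0). \tag{B.5}$$
For a test function $f$, let $\mathcal H(f;v)$ denote $\mathcal Hf$ with the two post-jump values in (3.4) taken from $v$. It is non-decreasing in $v$.

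*Step 1: $v$ is a supersolution.* Extra wealth can be left in the bank, so $v$ is non-decreasing. Let $v_*$ be its left-continuous version, which is lower semicontinuous. We follow the weak dynamic programming argument of Bouchard and Touzi (2011).

Let $f\in C^2$ touch $v_*$ from below at $z_0$, and fix a control $a$ feasible at $z_0$. Choose $z_n\uparrow z_0$ and $t_n\downarrow0$ with $v(z_n)-f(z_n)=o(t_n)$. From $z_n$, use $a$ until $\sigma_n$, the minimum of $t_n$, the first Poisson time and the exit time from a small fixed neighbourhood of $z_0$.

At $\sigma_n$, choose a rational state just below the current one. Leave the surplus in the bank and follow a nearly optimal strategy for that state, rescaled and driven by the increments after $\sigma_n$. Only countably many strategies are involved, so this is admissible. It yields
$$v(z_n)\ge\mathbb E\Big[\int_0^{\sigma_n}\Phi\,\frac{c^b}{B}\,dt+\Phi_{\sigma_n}v_*(z_{\sigma_n})\Big].$$
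Replace $v_*$ by $f$ when no jump has occurred, apply Itô's formula and divide by $t_n$. Fatou's lemma gives
$$\mathcal H(f;v_*)(z_0)\le0. \tag{B.6}$$
As $\pi\to-\infty$, $\Sigma$ grows quadratically, while the other terms are at least $-C(1+|\pi|)$. Hence $f''(z_0)\le0$.

This property implies concavity. Indeed, if $v_*$ fell below a chord on $[z_1,z_2]$, then the chord plus a small positive multiple of $(z-z_1)(z-z_2)$, shifted by a constant, would touch $v_*$ from below at an interior point. So $v_*$ is concave and continuous, and $v=v_*$. At points of twice differentiability, (B.6) gives $\mathcal Hv\le0$. By Lemma 2, $v$ is the least supersolution.

It follows that $v\le h_{\bar M}$ for some $\bar M>0$. For $B<0$, take $\bar M=\alpha_v$. For $B>0$, (B.2) gives $z_1>0$ such that $\mathcal Hh_{\bar M}\le0$ on $(0,z_1]$ for all $\bar M\ge1$. Take $\bar M\ge\max(1,M)$ so large that $h_{\bar M}>v$ on $[z_1,\infty)$. Then $\min(v,h_{\bar M})$ is a supersolution, and so equals $v$.

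*Step 2: the subsolution property.* Let $f\in C^2$ touch $v$ from above at $z_0\in\mathcal N$, with $f''(z_0)<0$. We claim that
$$\mathcal H(f;v)(z_0)\ge0. \tag{B.7}$$
For a slope $\xi>0$, define
$$\tilde u(\xi)=\sup_{c>0}\Big(\frac{c^b}{B}-c\xi\Big),\qquad Q(z,\xi)=\lambda_2\sup_q\Big[(1-\ell)^Bv\Big(\frac{z-\ell+q}{1-\ell}\Big)-\varphi q\xi\Big],$$
$$F(z,\xi,\pi)=\tilde u(\xi)+Q(z,\xi)-(\bar\rho+\lambda_1+\lambda_2)v(z)+(\kappa(z-1)+m\pi)\xi+\lambda_1v(z-\eta\pi).$$
At a contact point, $\mathcal H(f;v)=\sup_\pi[F(z,f',\pi)+\frac12\Sigma f'']$. All slopes of $v$ are positive, by concavity and (B.5).

The function $Q$ is finite, concave in $z$ and convex in $\xi$, and hence locally Lipschitz. Locally in $(z,\xi)$ we have $F\le C(1+|\pi|)$. When $\eta>0$, parametrise $\pi$ by $z-\eta\pi\in(0,\infty)$, so that the constraint does not depend on $z$. These facts show that $\mathcal H(f;v)$ is continuous in $(z,f,f',f'')$ where $f'>0$ and $f''<0$.

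Suppose that (B.7) fails. For small $l,\iota>0$, put $f_1=f+\iota((z-z_0)^2-l^2/2)$. On $[z_0-l,z_0+l]$, this function is concave, exceeds $h_M$, and satisfies $\mathcal H(f_1;v)<0$. It exceeds $v$ at the endpoints. Replacing $v$ by $\min(v,f_1)$ on this interval gives a supersolution that is smaller at $z_0$, a contradiction.

*Step 3: $\mathcal N$ has compact closure.* Put $x=\log z$ and consider $f(z)=z^B\chi(x)$. We claim that there are $\iota_0,x_*>0$ such that $f''(z)<0$ and $\mathcal H(f;v)(z)<0$ whenever
$$|x|\ge x_*,\qquad |\chi'(x)|,|\chi''(x)|\le\iota_0,\qquad M/B-\iota_0\le\chi(x)\le z^{-B}v(z). \tag{B.8}$$
For small $\iota_0$, the number $M'=B\chi(x)$ stays in a compact subset of $(0,\infty)$. Moreover $z^{1-B}f'=M'+O(\iota_0)$ and $z^{2-B}f''=-\gamma M'+O(\iota_0)$. Write the controls as multiples of $z$, and put $y=1/z$.

For large $y$, bound the post-jump values by $h_{\bar M}$. Completing the square in $\pi$ and using $\sigma_2\neq0$ gives $z^{-B}\mathcal H(f;v)\le C(1+y)-y^2/C<0$.

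For small $y$, use (B.5). It bounds the post-jump values and gives $M'=M+O(\iota_0+\varepsilon y)$. In the resulting upper bound, the maximising fractions $\pi,q$ stay bounded. As $y,\iota_0\to0$, the terms of $z^{-B}\mathcal H(f;v)$ not involving $c$ therefore have upper limit at most $M(\rho_1-\rho)/B$. If $B>0$, this is negative by Theorem 3.2, and the maximised consumption term tends to zero. If $B<0$, that term tends to $-\infty$. This proves the claim.

The function $\chi_v(x)=e^{-Bx}v(e^x)-M/B$ takes values in some interval $[0,C_0]$. Choose $\iota>0$ with $2\iota\le\iota_0$ and $2\sqrt{C_0\iota}\le\iota_0$. Suppose that $\chi_v(x_0)>0$ and $|x_0|>x_*+\sqrt{C_0/\iota}$. Then $\chi_v(x)-\iota(x-x_0)^2$ has a positive maximum within $\sqrt{C_0/\iota}$ of $x_0$. This gives a test function that satisfies (B.8) and touches $v$ from above in $\mathcal N$, contradicting (B.7).

The resulting compact set is uniform when $\varepsilon$ is bounded and $M,\bar M$ stay in a compact subset of $(0,\infty)$.

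*Step 4: the supremum defining $M$ is attained.* Suppose it is not. Take $x_1>x_*$ with $v=h_M$ on $[e^{x_1-1},\infty)$. Let $\chi_1$ be smooth and non-decreasing, equal to $0$ for $x\le x_1$ and to $1$ for $x\ge x_1+1$. Put $\psi=v-\iota z^B\chi_1(\log z)$. For small $\iota>0$, Step 3 shows that $\psi$ is concave and $\mathcal H\psi\le0$ almost everywhere.

The function $(z+\varepsilon)^{-B}v(z)$ is continuous and strictly less than $M/B$. As $z\downarrow0$ it tends to $0$ if $B>0$ and to $-\infty$ if $B<0$. So for small $\iota$,
$$(z+\varepsilon)^{-B}\psi(z)\le M/B-\iota\qquad\text{on }(0,e^{x_1+1}].$$
The same bound holds for larger $z$, where $\psi=(M/B-\iota)z^B$. Hence $\mathcal M\psi\le(M/B-\iota)z^B\le\psi$. Thus $\psi$ is a smaller supersolution, a contradiction.

A maximiser $\hat z$ lies in $\mathcal N$, since $v(\hat z)=h_M(\hat z+\varepsilon)>h_M(\hat z)$.

*Step 5: the degenerate point $z=1$.* The function $\xi\mapsto F(1,\xi,0)$ is strictly decreasing. The limiting argument of Lemma 2, now from the right, gives $F(1,v'(1+),0)\le0$.

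Suppose that $v$ has a kink at $1$. Then $1\in\mathcal N$, since a concave function is differentiable wherever a smooth function touches it from below. Take $\xi\in(v'(1+),v'(1-))$ and apply (B.7) with $f'=\xi$ and $f''\to-\infty$. This gives $F(1,\xi,0)\ge0$, contradicting strict monotonicity. So $v'(1)$ exists.

We next show that
$$F(1,v'(1),0)<0. \tag{B.9}$$
Suppose not, and let $z=1+t$ with $t>0$ small. Since $v'(z)\le v'(1)$, we have $F(z,v'(z),0)\ge-C_1t$ for some constant $C_1$. For any fixed $\pi_1\in\mathbb R$, differentiability at $1$ gives
$$F(z,v'(z),\pi_1t)-F(z,v'(z),0)=\pi_1m_0v'(1)\,t+o(t).$$
Because $m_0\ne0$, we can choose $\pi_1$ with $\pi_1m_0v'(1)=C_1+2$. Then $F(z,v'(z),\pi_1t)\ge t$, while $\Sigma(z,\pi_1t)\le Ct^2$. The supersolution inequality forces $-v''(1+t)\ge1/(Ct)$ for almost all small $t$. This contradicts the local integrability of $v''$.

*Step 6: regularity.* On each compact interval there is $\iota>0$ such that, for every supergradient $\xi$ of $v$ at $z$ and every feasible $\pi$,
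$$F(z,\xi,\pi)\le-\iota\qquad\text{or}\qquad\Sigma(z,\pi)\ge\iota(1+\pi^2). \tag{B.10}$$
Near $(z,\pi)=(1,0)$ the first alternative follows from (B.9). Elsewhere the second holds.

Since $F\le C(1+|\pi|)$, there is $C_2>0$ with $\sup_\pi[F-\frac12C_2\Sigma]<0$ on that interval. By (B.7), a test function touching $v$ from above in $\mathcal N$ has $f''\ge-C_2$. Outside $\mathcal N$ it has $f''\ge h_M''$. The chord argument of Step 1 shows that $v$ plus a quadratic is locally convex. As $v$ is also concave, $v'$ exists and is locally Lipschitz.

Define
$$\Psi(z)=\sup_\pi\frac{2F(z,v'(z),\pi)^+}{\Sigma(z,\pi)},\qquad 0/0:=0.$$
In the parametrisation of Step 2, $F$ and $\Sigma$ have local Lipschitz constants $C(1+|\pi|)$ in $z$. By (B.10), the quotients are locally Lipschitz uniformly in the parameter. So $\Psi$ is locally Lipschitz.

Step 1 gives $-v''\ge\Psi$ almost everywhere. For $s>\Psi(z)$, (B.10) gives $\sup_\pi[F-\frac12s\Sigma]<0$. So (B.7) excludes $-v''(z)>\Psi(z)$ at points of twice differentiability in $\mathcal N$. Therefore $v\in C^2(\mathcal N)$ and $v''=-\Psi$ there.

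The quotients tend to zero as $|\pi|\to\infty$. Where $\Psi>0$, maximising sequences are thus bounded, and $\mathcal Hv=0$. Where $\Psi=0$, we have $v''=0$ and $\mathcal Hv\le0$. Hence $v$ is a regular solution.

*Step 7: parts (b) and (c).* Put $F^*(z)=\sup_\pi F(z,v'(z),\pi)$. If $\lambda_1=0$, then $m=m_0\neq0$ and $F^*\equiv+\infty$. Otherwise $F^*$ is a continuous function plus
$$\sup_{z'>0}\big[\lambda_1v(z')-mv'(z)z'/\eta\big].$$
This supremum is infinite for $m<0$, constant for $m=0$, and finite and continuous for $m>0$. So $F^*$ is either continuous or identically $+\infty$. If $\lambda_1=0$ or $m<0$, then $\Psi>0$ on the compact set $\overline{\mathcal N}$, and $\sup_{\mathcal N}v''<0$.

Now suppose that $\sup_{\mathcal N}v''<0$. Then $v'$ is a bijection of $(0,\infty)$ with locally Lipschitz inverse. The controls (3.7) are therefore Lipschitz and feasible on $\overline{\mathcal N}$. Write $v''=-\Psi$ in (3.8). The left side minus the right side decreases in $\pi$ with slope at most $-\sigma_S^2\min_{\overline{\mathcal N}}\Psi<0$. Since $v'(0+)=\infty$, the root exists, is bounded, and keeps $z-\eta\pi$ away from zero. So it is Lipschitz too. These controls attain $\mathcal Hv=0$, and Lemma 3 with $\psi=v$ proves (b).

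If $z\in\mathcal N$ and $\mathcal Hv(z)<0$, then $v''(z)=0$ and $F^*(z)<0$. Hence $\mathcal Hv\le F^*\le-\iota<0$ near $z$, which proves openness. A strategy starting at $z$ either trades at once and loses at least $v(z)-h_M(z)>0$, or spends a positive time where the drift in Lemma 2 is at most $-\iota\Phi$. Keeping this loss in the proof of Lemma 2 gives $J<v(z)$. This proves (c).

*Step 8: uniqueness.* Let $\psi\ne v$ be a regular solution. By Lemma 2, $\psi\ge v$. The ratio $\psi/v$ is positive, continuous and constant outside a compact set. Let $\lambda$ be its maximum if $B>0$ and its minimum if $B<0$. Then $(\lambda-1)B>0$, and $\psi\le\lambda v$ with equality somewhere.

There is a contact point in $\mathcal N_\psi$. Indeed, contact outside $\mathcal N_\psi$ implies $M(\psi)/B\ge\lambda M/B$. By (B.5), a point attaining $M(\psi)$ is then a contact point, and it lies in $\mathcal N_\psi$.

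At a contact point $z\in\mathcal N_\psi$, (B.6) gives $\mathcal H(\psi/\lambda)(z)\le0$. Also
$$\lambda\mathcal H(\psi/\lambda)-\mathcal H\psi=\big(\lambda^{1/(1-b)}-1\big)\tilde u(\psi')>0,$$
because $\tilde u$ has the sign of $B$. So $\mathcal H\psi(z)<0$. The openness argument of Step 7 applies to $\psi$ and shows that $\psi$ is affine near $z$. The concave function $\lambda v-\psi$ is then non-negative near $z$ and vanishes at $z$, so it vanishes near $z$.

The contact set is thus open and closed in the component of $\mathcal N_\psi$ containing $z$, and $\psi$ is affine on that component. But $\psi$ equals the strictly concave function $\mathcal M\psi$ at both endpoints and exceeds it between them. This is impossible, which completes the proof of (a). ∎

## Appendix C. Proofs for small costs and non-existence

**Proof of Theorem 4.1.** All limits are as $\varepsilon\sim\theta\downarrow0$. First, $s_*>0$. Otherwise $(\alpha_\pi,\alpha_k)=(0,1)$, and at that point $\partial_\pi g=m_0\ne0$.

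By Theorem 3.2, $M=\alpha_ve^{-BL}$ with $0\le L\to0$. By Step 3 with $\bar M=\alpha_v$, the set $\mathcal N$ lies in a fixed compact interval. Put $w=v-h_M$. Then $0\le w\le C\varepsilon$ by (B.5). Concavity of $v$ gives $w''\le C$, and hence $|w'|\le C\sqrt\varepsilon$.

Let $\Theta(z,M,\xi,s)$ be the expression $\mathcal Hh_M(z)$ with $h_M'$ and $h_M''$ replaced by $h_M'+\xi$ and $h_M''+s$. It is non-decreasing in $s$. For small $(\xi,s)$ it is $C^1$, since the maximising control is unique and continuous. In particular, $\partial_s\Theta(z_*,\alpha_v,0,0)=z_*^2s_*^2/2>0$. Whenever $f(z)=v(z)$,
$$\mathcal H(f;v)(z)=\Theta(z,M,f'-h_M',f''-h_M'')+O(\varepsilon). \tag{C.1}$$

If $z_0\in\mathcal N$, then $w-\sqrt\varepsilon(z-z_0)^2$ has a positive maximum at some $z_1=z_0+O(\varepsilon^{1/4})$. By (B.7), (C.1) and (B.2), $R_M(1/z_1)\ge-C\sqrt\varepsilon$. Since $R_{\alpha_v}<0$ away from $\alpha_k$, the set $\mathcal N$ shrinks to $z_*$.

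Now $\mathcal Hv\le0$ and (C.1) give $\sup_{\mathcal N}w''\le o(1)$. Hence $\sup_{\mathcal N}v''<0$, which is the first assertion. It follows that $\mathcal Hv=0$ on $\mathcal N$, and then that $w''\to0$ uniformly there.

Assume $\ell\alpha_k\ne d$. Taylor expansion of (B.2) gives
$$R_M(1/z)=(1+o(1))\frac{\alpha_cL}{\beta}-(1+o(1))\frac{\Gamma(z-z_*)^2}{2z_*^2}. \tag{C.2}$$
Put $a_*=\alpha_v\Gamma z_*^{B-4}/s_*^2$ and $\omega=2\alpha_cz_*^2L/(\beta\Gamma)$. Let $I$ be a component of $\mathcal N$, and let $l=\sup_I|z-z_*|$. At both ends of $I$ we have $w=w'=0$, so $|w'|\le2l\sup_I|w''|$ on $I$. Expanding $\mathcal Hv=0$ by (C.1) and absorbing the $w'$ term gives
$$w''=a_*\big[(z-z_*)^2-\omega\big]+o(l^2+\omega)+O(\varepsilon)\qquad\text{on }I,$$
uniformly over components.

The mean of $w''$ over $I$ is zero, and the mean of $(z-z_*)^2$ is at least $l^2/4$. Thus $l^2\le C(\omega+\varepsilon)$. On the component containing $\hat z$, we get $\varepsilon/C\le w(\hat z)\le C(\omega+\varepsilon)^2$. Hence $\omega\ge\sqrt\varepsilon/C$. In the variable $t=(z-z_*)/\sqrt\omega$, the set $\mathcal N$ is therefore bounded, and
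$$w''(z)=a_*\omega\,(t^2-1+o(1))\qquad\text{on }\mathcal N. \tag{C.3}$$

Outside $\mathcal N$, the function $h_M$ touches $v$ from below, so (B.6) gives $R_M(1/z)\le0$. By (C.2), one component of $\mathcal N$ contains $\{|t|\le1-o(1)\}$. On it, $\int w''dz=\int(z-z_*)w''dz=0$. Any limit points $t_-\le-1$ and $t_+\ge1$ of its endpoints thus satisfy
$$\int_{t_-}^{t_+}t(t^2-1)\,dt=0,\qquad \int_{t_-}^{t_+}(t^2-1)\,dt=0.$$
The first identity gives $t_-=-t_+$, and the second gives $t_+=\sqrt3$. On any other component, (C.3) would give $w''>0$, which is impossible. So $\mathcal N$ is an interval, and $z_\pm=z_*\pm\sqrt{3\omega}\,(1+o(1))$.

Integrating (C.3) twice gives $w=a_*\omega^2[(3-t^2)^2/12+o(1)]$ on $\mathcal N$. By (B.5), $w\le\alpha_vz_*^{B-1}\varepsilon(1+o(1))$, with equality at $\hat z$. Therefore $\hat z-z_*=o(\sqrt\omega)$ and $\frac34a_*\omega^2\sim\alpha_vz_*^{B-1}\varepsilon$. Equivalently,
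$$\omega^2\sim\frac{4s_*^2z_*^3\,\varepsilon}{3\Gamma},\qquad L\sim\frac{\beta s_*}{\alpha_c}\sqrt{\frac{\Gamma\alpha_k\varepsilon}{3}} .$$
This gives the formulas for $z_\pm$ and $\hat z$ and, by (2.2) and (B.5), the formula for $V_\theta$. Finally, (C.3) gives $w'=O(\varepsilon^{3/4})$. Inserting $v'=Mz^{-\gamma}+O(\varepsilon^{3/4})$ into (3.7) gives the formula for $\hat q$. ∎

**Proof of Theorem 4.2.** We index all objects by $n$; constants do not depend on $n$. The parameters give $m_0=1/n$, $\bar\rho=0$ and $\kappa_n\to\kappa_\infty:=r+\delta>0$.

From $z=2$, the agent can consume the interest on the bank account, hold no stock or insurance, and never trade. The expected discounted utility rate of this strategy has exponent
$$-\rho+A\delta+O(1/n)\le b\delta+O(1/n)<0.$$
So for large $n$ the value is finite and $M_n\le C$.

By Theorem 3.3(c), it remains to rule out that $\mathcal H_nv_n=0$ throughout $\mathcal N_n$ along a subsequence. Suppose this happens. Concavity and (B.5) give
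$$v_n'(z)\le CM_nz^{-\gamma},\qquad |v_n(z)|\le C(z+\varepsilon)v_n'(z).$$
For the first bound, use the chord from $z/2$ to $z$. For the second, use the chord from $z$ to $z'=2^{1/|B|}(z+\varepsilon)$, where $|v_n(z')|\le|v_n(z)|/2$.

Write $\tilde u(\xi)=-\xi U(\xi)$, where $U(\xi)=\frac{1-b}{|b|}(\beta/\xi)^{1/(1-b)}$. In $\mathcal H_nv_n$ the diffusion term is non-positive. By concavity, the remaining stock terms are at most $m_0\pi v_n'\le zv_n'/(n\eta)$. The insurance terms are at most $|v_n|/n$. Hence
$$U(v_n'(z))\le\kappa_n(z-1)+C(z+\varepsilon)/n\qquad\text{on }\mathcal N_n. \tag{C.4}$$
Since $U>0$, this forces $z\ge1/2$ on $\mathcal N_n$ for large $n$. With the bound on $v_n'$, it also gives $z^A\le CM_n$ there, and $A>0$. So the non-empty sets $\mathcal N_n$ lie in one compact interval, and $M_n$ is bounded away from zero.

Along a further subsequence, $M_n\to M\in(0,\infty)$, $\hat z_n\to\hat z$, and $v_n\to v_\infty$ locally uniformly, with $v_n'\to v_\infty'$ almost everywhere. The limit is concave and at least $h_M$. It equals $h_M$ outside a compact interval, and $v_\infty(\hat z)=h_M(\hat z+\varepsilon)>h_M(\hat z)$. Let $(z_1,z_2)$ be the component of $\{v_\infty>h_M\}$ containing $\hat z$.

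Compact subsets of $(z_1,z_2)$ eventually lie in $\mathcal N_n$. So (C.4) gives $U(v_\infty')\le\kappa_\infty(z-1)$ almost everywhere on $(z_1,z_2)$. For the reverse inequality, use $\mathcal H_nv_n\le0$ with $\pi=0$ and $q=\ell$. On compact sets this gives
$$v_n'\big[\kappa_n(z-1)-U(v_n')\big]\le C|v_n''|/n^2+C/n .$$
The functions $v_n''$ are bounded in $L^1_{\mathrm{loc}}$, so we may integrate over any compact interval and pass to the limit. We obtain
$$U(v_\infty'(z))=\kappa_\infty(z-1)\qquad\text{on }(z_1,z_2),$$
first almost everywhere and then, by monotonicity of $v_\infty'$, everywhere.

At $z_1$ and $z_2$, the concave function $v_\infty$ is touched from below by $h_M$, so $v_\infty'=h_M'$ there. By Rolle's theorem the same holds at a point between them. Thus $U(h_M'(z))=\kappa_\infty(z-1)$ has three distinct roots. But $U(h_M'(z))$ is a positive multiple of $z^{\gamma/(1-b)}$, which is strictly convex because $\gamma>1-b$. It cannot meet a line three times. This contradiction proves the theorem. ∎
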